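# Minimax predictive densities for misspecified models under a general sampling scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parametric model is used for prediction although it may be wrong, and the data arrive through a known sampling scheme such as covariate shift, censoring or measurement error. We determine the minimax expected Kullback-Leibler loss in excess of that of the best element of the model. The model is smooth and identifiable, with densities bounded above and below. The true density is arbitrary below a fixed bound, and the information operator of the scheme is bounded and one-to-one. The minimax value is then $(\max_\theta V(\theta)+o(1))/2n$, where $V$ is an explicit log-determinant integral of the information operator, provided that $V$ is finite and continuous. Unless the operator leaves the tangent space of the model invariant, $V$ is strictly larger than the constant of maximum likelihood under correct specification, and strictly smaller than the semiparametric lower bound for plug-in densities. The latter bound can be infinite while $V$ is finite. In a censoring example, plug-in densities lose the rate $1/n$ when one half of the data is censored, whereas the minimax density keeps it below two thirds.

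*Keywords:* Censoring; Covariate shift; Incomplete data; Information operator; Kullback-Leibler divergence; Minimax regret; Misspecification.

## 1 Introduction

Suppose that a response $y$ with unknown conditional density $q(y|x)$ is to be predicted in a population where the covariate $x$ has density $q_1(x)$. The data are generated differently. A covariate is drawn from $q_0(x)$, a response is drawn from $q(y|x)$, and we record only $z\sim k(dz|x,y)$. We call $(q_0,k)$ the *sampling scheme*. Both the scheme and $q_1$ are known, and the ratio $r=q_1/q_0$ is positive and finite. Covariate shift is the case $z=(x,y)$. Other kernels $k$ describe censored, missing or noisy data.

Conditional densities are taken with respect to a probability kernel $\nu(dy|x)$, and $\mu$ is the joint law formed from $q_1$ and $\nu$. All spaces are standard Borel. The loss of a conditional density $f$ is
$$\mathrm{loss}_q(f)=-\int q\log f\,d\mu .$$
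Let $\{p_\theta:\theta\in\Theta\subset\mathbb R^m\}$ be a model, and let $\theta_q$ be any minimizer of $\mathrm{loss}_q(p_\theta)$ over $\Theta$. A predictive density $\hat p$, computed from i.i.d. $z_1,\dots,z_n$, is judged by its *regret*
$$R_n(\hat p,q)=E_q^{(n)}\,\mathrm{loss}_q(\hat p)-\mathrm{loss}_q(p_{\theta_q}).\tag{1.1}$$
Neither $q$ nor $\hat p$ has to belong to the model. We ask how small (1.1) can be made, uniformly in $q$.

The question comes from Shimodaira (2000). Among weighted likelihood estimates under covariate shift, he showed that the uniform weight is asymptotically best for a correct model and that the weight $r$ is best for a wrong one. He also found that leaving the model, through a weighted Bayesian predictive density, may help or hurt at order $1/n$. He closed by asking for a common treatment of information criteria for covariate shift and incomplete data. We give a common treatment of the expected loss that such criteria estimate, and optimize it over all predictive densities.

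The usual approach is to estimate $\theta_q$ efficiently, by inverse probability weighting or its refinements (Robins et al., 1994), and to plug the estimate in. Its limits are those of semiparametric estimation (van der Vaart, 1991). For covariate shift, Ge et al. (2023) proved that maximum likelihood is minimax up to a constant under correct specification, and that importance weighting is minimax among parameter estimates in certain misspecified cases. Lei et al. (2021) studied minimax linear estimates, and Zhang et al. (2026) averaged differently weighted fits.

Densities outside the model have been studied mainly for complete data without shift. Komaki (1996) treated correct specification. Mourtada & Gaïffas (2022) obtained regret bounds for misspecified Gaussian and logistic models, and the exact value for Gaussian location. Vituri & Feder (2024, 2026) expressed the minimax regret as a constrained capacity and evaluated it in special families.

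Under the assumptions of Section 3, we find the exact minimax constant for a general model and a general scheme. It shows that efficient estimation of $\theta_q$ is not the optimal route to prediction, apart from an exceptional case that we characterize. Regret of order $1/n$ is even possible in problems where $\theta_q$ cannot be estimated at the rate $n^{-1/2}$.

Three ideas in the proofs are borrowed. Gaussian priors certify the optimality of a linear rule, as in Pinsker (1980). The linear problem is a variant of the Procrustes problem (Schönemann, 1966). Detectable misspecification is turned into a gain by enlarging the model, as Takeuchi & Barron (2024) do for cumulative regret.

Section 2 gives a small example. Section 3 defines the constant, and Section 4 states the minimax theorem. Section 5 compares it with the classical constants, and Section 6 treats three sampling schemes. Sections 7 and 8 contain interpretations and remarks. The proofs are in the appendix.

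## 2 Illustrative example with two strata

Let $x\in\{1,2\}$, $q_1=(0.9,0.1)$ and $q_0=(0.999,0.001)$. The response has unit variance and stratum means $f_1,f_2$, and the model states that $f_1=f_2$. For this illustration, use squared error and fix the stratum sizes at $nq_0(x)$. In stratum $x$, predict by $\bar y_1+a_x(\bar y_2-\bar y_1)$. The expected error in excess of that of the best constant is
$$\{0.9a_1^2+0.1(1-a_2)^2-0.09\}(f_2-f_1)^2+\frac1n\sum_xq_1(x)\Big\{\frac{(1-a_x)^2}{0.999}+\frac{a_x^2}{0.001}\Big\}.\tag{2.1}$$

Table 1: The two terms of (2.1), rounded.

| | $a_1$ | $a_2$ | coefficient of $(f_2-f_1)^2$ | coefficient of $1/n$ |
|---|---|---|---|---|
| Uniform weight | 0.001 | 0.001 | 0.0098 | 1.00 |
| Weight $r$ | 0.1 | 0.1 | 0 | 10.81 |
| Minimax | 0.00095 | 0.05132 | 0 | 1.25 |

The first term is nonpositive on an elliptical region of pairs $(a_1,a_2)$. The line $a_1=a_2$ of predictions inside the model touches this region only at importance weighting. Another point of the region gives the same protection against misspecification with less than one eighth of the variance.

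## 3 Information operator

**(A1)** The map $\theta\mapsto p_\theta$, from an open set $O\subset\mathbb R^m$ into $L^\infty(\mu)$, is one-to-one and twice continuously differentiable, with derivative of rank $m$. Each $p_\theta$ is bounded away from zero. The set $\Theta\subset O$ is compact and is the closure of its interior.

Fix any $b>\max_\Theta\|p_\theta\|_\infty$, and let $\mathcal Q$ consist of **all** conditional densities $q\le b$. We do not assume that $q$ is smooth or close to the model, that $\theta_q$ is unique, or that the Hessian of the loss is nonsingular. If $y$ takes finitely many values, $\nu$ and $b$ can be chosen so that $\mathcal Q$ contains every conditional distribution.

Let $\mathcal H$ be the space of $u\in L^2(\mu)$ with $\int u\,\nu(dy|x)=0$ for almost all $x$. At $\theta$ it carries the Fisher inner product
$$\langle u,v\rangle=\int uv/p_\theta\,d\mu .$$
The tangent space $\mathcal T$ is spanned by the partial derivatives of $p_\theta$. Let $\Phi:\mathbb R^m\to\mathcal H$ be an isometry onto $\mathcal T$, and put $\Pi=\Phi\Phi^*$ and $\Pi^\perp=I-\Pi$. We usually suppress the dependence on $\theta$.

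Write $P_q$ and $E_q$ for the law of $z$ and its expectation. They are linear in $q$, so $P_u$ and $E_u$ make sense for every bounded $u$. We write $P_\theta,E_\theta$ when $q=p_\theta$, and $P_\nu$ when $q\equiv1$. The observed score in the direction $u$ is $Au=dP_u/dP_\theta$. The *information operator* $J$ is defined by $\langle u,Ju\rangle=E_\theta(Au)^2$.

**(A2)** $J$ extends to a bounded, one-to-one operator on $\mathcal H$.

This condition does not depend on $\theta$. Boundedness holds whenever $q_0/q_1$ is bounded, and injectivity expresses that the scheme identifies $q$. The inverse $N=J^{-1}$ may be unbounded, so ill-posed schemes are allowed.

Define an $m\times m$ matrix function and a constant in $(0,\infty]$ by
$$M(t)=\Phi^*\frac{t^2}{t^2+N^2}\Phi,\qquad V(\theta)=\frac2\pi\int_0^\infty\big\{-\log\det M(t)-\mathrm{tr}(I-M(t))\big\}\,dt.\tag{3.1}$$

**(A3)** $V$ is finite and continuous on $O$.

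The inner product and $J$ are norm-continuous in $\theta$, so the integrand is continuous in $\theta$. Also $M(t)\succeq\min(t^2,1)M(1)\succ0$. Hence (A3) follows by dominated convergence if, locally uniformly in $\theta$,
$$\mathrm{tr}(I-M(t))\le a(t)\quad\text{with}\quad\int_1^\infty a(t)^2dt<\infty.\tag{3.2}$$
This is automatic when $N$ is bounded, and in particular when $(x,y)$ takes finitely many values.

The constant $V$ solves the general form of the problem in Section 2. For a square-integrable statistic $\tau(z)$ with values in $\mathcal H$, put $Su=E_u\tau=E_\theta(\tau Au)$. We think of $p_\theta+n^{-1}\sum_i\tau(z_i)$ as an estimate of $q=p_\theta+u$. We require its bias to be no larger than the approximation error of the linearized model:
$$\|u-Su\|\le\|\Pi^\perp u\|\qquad\text{for all }u\in\mathcal H.\tag{3.3}$$

**Lemma 1** *Assume (A1) and (A2). The infimum of $E_\theta\|\tau\|^2$ subject to (3.3) is $V(\theta)$. If it is finite, there is a unique minimizer. The minimizer has mean zero, satisfies (3.3) with equality, and has*
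$$S=\frac2\pi\int_0^\infty NR_t\,\Phi(\Phi^*R_t\Phi)^{-1}\Phi^*R_t\,dt,\qquad R_t=(t^2+N^2)^{-1},\tag{3.4}$$
*where the integral converges weakly.*

## 4 Minimax expected loss

Lemma 1 concerns linear rules near one point of the model. The main result is that the same constant governs all rules over the whole of $\mathcal Q$.

**Theorem 1** *Assume (A1)–(A3). There are predictive densities $\hat p_n$ such that*
$$\limsup_{n\to\infty}\ \sup_{q\in\mathcal Q}\ \{2nR_n(\hat p_n,q)-V(\theta_q)\}\le0.\tag{4.1}$$
*Moreover,*
$$\lim_{n\to\infty}\ 2n\inf_{\hat p}\sup_{q\in\mathcal Q}R_n(\hat p,q)=\max_{\theta\in\Theta}V(\theta).\tag{4.2}$$

The limit does not depend on $b$. For complete data without shift, $J=I$ and $V=m$.

The next result shows that (4.1) is sharp at every interior point of the model. It also gives the corresponding bound for plug-in, or estimative, densities. That second bound is the classical semiparametric one,
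$$W(\theta)=\mathrm{tr}(\Phi^*N\Phi)=\frac2\pi\int_0^\infty\mathrm{tr}(I-M(t))\,dt\in(0,\infty].\tag{4.3}$$

**Theorem 2** *Assume (A1) and (A2), and let $\theta$ be interior to $\Theta$. Then*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_{\hat p}\ \sup_{q\in\mathcal Q:\ \|q-p_\theta\|_\infty\le c/\sqrt n}2nR_n(\hat p,q)\ge V(\theta).$$
*If $\hat p$ is restricted to the form $p_{\hat\theta}$ with $\hat\theta\in\Theta$, then $V(\theta)$ may be replaced by $W(\theta)$. Infinite values are allowed in both statements.*

## 5 Comparison with estimative densities

Under correct specification, the first-order expected excess loss of maximum likelihood is $U/2n$, where $U=\mathrm{tr}\{(\Phi^*J\Phi)^{-1}\}$. For a Bernoulli model with a common success probability and the design of Section 2, $(U,V,W)=(1.00,1.25,10.81)$.

To compare the three constants in general, let $\mathsf E$ be the spectral measure of $N$. Define a symmetric measure of mass $m$ on $(0,\infty)^2$ by
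$$\kappa(B\times B')=\|\mathsf E(B)\,\Pi\,\mathsf E(B')\|_{\rm HS}^2 .$$
Then $W$ is the integral of the arithmetic mean $(\lambda+\lambda')/2$ against $\kappa$. The integral of the harmonic mean is
$$H=\int\frac{2\lambda\lambda'}{\lambda+\lambda'}\,d\kappa=\frac4\pi\int_0^\infty\mathrm{tr}\{(I-M(t))^2\}\,dt.\tag{5.1}$$

**Lemma 2** *Under (A1) and (A2),*
$$\max(U,H/4)\le V\le H\le W .$$
*If $J\mathcal T\subset\mathcal T$, then $U=V=W$. Otherwise $U<V$, and $V<W$ whenever $V$ is finite.*

Under (A1)–(A3) there are therefore two possibilities at each interior $\theta$. If the tangent space is invariant, misspecification costs nothing at order $1/n$. If it is not, misspecification has a positive cost, and no estimative density is locally minimax. The invariance condition has the same form as Kruskal's (1968) condition for ordinary and generalized least squares to agree.

The harmonic mean is at most the geometric mean, so
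$$V\le\mathrm{tr}\{(\Phi^*N^{1/2}\Phi)^2\}.$$
Thus $V$ is finite when $\mathcal T$ lies in the range of $J^{1/4}$. Finiteness of $W$ requires the range of $J^{1/2}$, which is the differentiability condition of van der Vaart (1991).

## 6 Three sampling schemes

**Covariate shift.** If $z=(x,y)$, then $N$ is multiplication by $r(x)$. Let $I(x)$ be the conditional Fisher information matrix and $I_1=\int I(x)q_1(x)dx$. We have
$$M(t)=I_1^{-1/2}\int\frac{t^2}{t^2+r(x)^2}I(x)q_1(x)\,dx\ I_1^{-1/2}.\tag{6.1}$$
In this case the boundedness of $J$ can be dropped.

**Corollary 1** *Let $z=(x,y)$, assume (A1), and let $x,x'$ be independent draws from $q_1$. If*
$$E\min\{r(x),r(x')\}<\infty,\tag{6.2}$$
*then (4.2) holds with (6.1). Conversely, suppose that $\mathrm{tr}\,I(x)$ is bounded away from zero at some interior $\theta$. Then (6.2) is necessary for worst-case regret $O(1/n)$, and estimative densities need $E\,r(x)<\infty$.*

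For normal $q_0,q_1$ with variances $\sigma_0^2,\sigma_1^2$, condition (6.2) holds when $\sigma_1^2<3\sigma_0^2$. The condition for estimative densities requires $\sigma_1^2<2\sigma_0^2$.

**Censoring.** Let $y$ be a continuous lifetime, without covariate, censored at an independent time with known survival function $\bar G>0$. The map
$$h\mapsto\tilde h(y)=h(y)-E(h(Y)\mid Y>y)$$
is an isometry from the mean-zero scores onto the whole $L^2$ space of the lifetime distribution. It sends the score to the derivative of the log hazard, and the censored information is $E\{\tilde h(Y)^2\bar G(Y)\}$ (Ritov & Wellner, 1988; Efron & Johnstone, 1990). In these coordinates $N$ is multiplication by $1/\bar G$.

Take the seasonal hazard $1+\theta\sin y$ with $|\theta|\le1/2$, let $\nu$ be standard exponential, and let $\bar G(y)=e^{-\beta y}$. Then (A1) and (A2) hold. The spectral mass of the normalized score above $t\ge1$ is of exact order $t^{-1/\beta}$, locally uniformly in $\theta$. By (3.2), (4.3) and Lemma 2:

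- $W$ is finite exactly when $\beta<1$;
- (A3) holds when $\beta<2$;
- $V$ is infinite when $\beta\ge2$.

At $\theta=0$ the censored fraction is $\beta/(1+\beta)$, so the two thresholds are one half and two thirds.

**Measurement error.** Let $y$ lie on the circle, with $\nu$ uniform and no covariate. We observe $y$ plus independent noise whose Fourier coefficients have modulus of exact order $|j|^{-\beta}$ for $j\ne0$. Assume (A1). For $\phi\in\mathcal T$, let $s_j$ be the Fourier coefficients of the score $\phi/p_\theta$. Then
$$\langle\phi,(I+tJ)^{-1}\phi\rangle=\sup_u\{2\langle\phi,u\rangle-\|u\|^2-t\langle u,Ju\rangle\}\asymp\sum_{j\ne0}\frac{|s_j|^2}{1+t|j|^{-2\beta}}.$$
Multiplying by $t$ and letting $t\to\infty$ shows that $W$ is finite exactly when the scores have Sobolev smoothness $\beta$.

On the other hand, $(1+t^2J^2)^{-1}\preceq2(1+tJ)^{-1}$. If the scores are locally bounded in the Sobolev norm of some order $\gamma\in(\beta/2,\beta]$, then (3.2) holds with $a(t)=Ct^{-\gamma/\beta}$. For a histogram model with $1/2\le\beta<1$, the minimax regret is therefore of order $1/n$, and no estimative density attains this order.

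## 7 Geometrical and Bayesian interpretations

In the quadratic approximation, the densities with nonpositive regret form a ball centered at $q$. The model touches this ball at $p_{\theta_q}$, and an estimative density has to aim at that one point. A general density may aim anywhere in the ball. Equality in (3.3) says that the optimal rule stays on the boundary. It rotates the residual $\Pi^\perp u$ toward the directions that the scheme measures poorly, and so avoids estimating them accurately.

Under covariate shift, $\Phi(\Phi^*R_t\Phi)^{-1}\Phi^*R_t$ is the linearization of the weighted likelihood estimate $\hat\theta_{w_t}$ with weight $w_t=r/(t^2+r^2)$. Formula (3.4) is thus the linearization of
$$\frac2\pi\int_0^\infty w_t(x)\,p(y|x,\hat\theta_{w_t})\,dt.\tag{7.1}$$
The same function weights the observations and mixes the fits. At each $x$, the mixing law is half-Cauchy with scale $r(x)$. We do not claim that (7.1) itself satisfies (4.1), because the density constructed in the appendix includes further corrections.

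In finite dimensions, $S$ is also the posterior mean in the limiting normal experiment, with the unweighted likelihood. The prior is flat along the model and normal across it, with covariance $\Omega_0/n$, where
$$\Omega_0=(\Pi^\perp N^2\Pi^\perp)^{1/2}-\Pi^\perp N\Pi^\perp.\tag{7.2}$$
The least favorable misspecification therefore has size $n^{-1/2}$. This explains why the curvature term of Shimodaira (2000) is absent from $V$. That term is negligible near the model, and farther away the misspecification can be detected and exploited.

## 8 Concluding remarks

The results concern expected loss for a fixed model and a known scheme. The realized excess loss can be negative, and we make no claim about its upper quantiles. Assumption (A1) excludes unbounded likelihood ratios, such as those of an untruncated normal response. When $V$ is infinite at an interior point, Theorem 2 rules out the rate $1/n$ but does not identify the correct rate. Finally, the construction behind (4.1) uses compactness and gives no useful bound on the sample size needed.

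## A Appendix

We start with the finite-dimensional problem.

**Lemma 3** *Let $J=N^{-1}$ be positive definite on a finite-dimensional space containing $\mathcal T$, and define $V$ by (3.1). The operator (3.4) satisfies (3.3) with equality and minimizes $\mathrm{tr}(SNS^*)$ subject to (3.3). The minimum is*
$$V=\sup_{\Omega\succ0}\big[\mathrm{tr}\{(\Omega^{-1}+J)^{-1}\}-\mathrm{tr}(\Pi^\perp\Omega)\big].\tag{A.1}$$

**Proof of Lemma 3.** Put $D=N-(N\Pi^\perp N)^{1/2}$ and $S=DN^{-1}$. Then $(I-S)^*(I-S)=\Pi^\perp$. Since $D^2=ND+DN-N\Pi N$,
$$\mathrm{tr}(SNS^*)=2\,\mathrm{tr}D-\mathrm{tr}(\Pi N).$$
Apply $X^{1/2}=\frac2\pi\int_0^\infty\{I-t^2(t^2+X)^{-1}\}dt$ to $N^2$ and to $N^2-N\Phi\Phi^*N$. The Woodbury identity gives
$$D=\frac2\pi\int_0^\infty t^2NR_t\Phi M(t)^{-1}\Phi^*R_tN\,dt,$$
which yields (3.4). Since $M'=2t\Phi^*N^2R_t^2\Phi$,
$$\mathrm{tr}D=\frac1\pi\int_0^\infty t(\log\det M)'dt=-\frac1\pi\int_0^\infty\log\det M\,dt.$$
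Together with (4.3), this proves $\mathrm{tr}(SNS^*)=V$.

If $S'$ satisfies (3.3) and $\Omega\succ0$, completing the square gives
$$\mathrm{tr}(S'NS'^*)+\mathrm{tr}(\Pi^\perp\Omega)\ge\mathrm{tr}\{S'NS'^*+(I-S')\Omega(I-S')^*\}\ge\mathrm{tr}\{(\Omega^{-1}+J)^{-1}\}.$$
It remains to show that the bracket in (A.1) can approach $V$.

Let $L=(\Pi^\perp N^2\Pi^\perp)^{1/2}$, so that $\mathrm{tr}L=\mathrm{tr}N-\mathrm{tr}D$. Since $L^2\succeq(\Pi^\perp N\Pi^\perp)^2$ and the square root is operator monotone, $\Omega_0\succeq0$ in (7.2). Take $\Omega=\Omega_0+s\Pi+s^{-1}\Pi^\perp$ and let $s\to\infty$. Then $(N+\Omega)^{-1}$ tends to the pseudo-inverse of $L$. Because $(\Omega^{-1}+J)^{-1}=N-N(N+\Omega)^{-1}N$, the bracket tends to
$$\mathrm{tr}N-\mathrm{tr}L-\mathrm{tr}\,\Omega_0=2\,\mathrm{tr}D-\mathrm{tr}(\Pi N)=V.\qquad\blacksquare$$

**Proof of Lemma 1.** Square-integrable statistics $\tau$ correspond isometrically to the Hilbert-Schmidt operators $g\mapsto E_\theta(\tau g)$. By the polar decomposition of $A$, the problem is to minimize $\|T\|_{\rm HS}^2$ over operators $T$ on $\mathcal H$ for which $S=TJ^{1/2}$ satisfies (3.3). Call the value $v(J)$, and write $V(J)$ for (3.1).

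Let $J_l=2^{-l}\lceil2^lJ\rceil$, which has finite, positive spectrum. The spectral components of $\mathcal T$ span a finite-dimensional space that reduces $J_l$. Compressing a feasible $T$ to this space preserves feasibility there and does not increase its norm. Conversely, the solution of Lemma 3, extended by zero, satisfies (3.3) on $\mathcal H$ with equality. Hence $v(J_l)=V(J_l)$, with a minimizer $T_l$ that gives equality in (3.3).

If $T$ is feasible for $J$, then $TJ^{1/2}J_l^{-1/2}$ is feasible for $J_l$ and has no larger norm. So $v(J)\ge V(J_l)$. The integrand of (3.1) is decreasing in $M$ on $0\prec M\preceq I$, and thus $V(J_l)\uparrow V(J)$.

Suppose that $V(J)<\infty$. A subsequence of $T_l$ converges weakly to some $T$, which is feasible because $J_l^{1/2}\to J^{1/2}$ in norm. Therefore $\|T\|_{\rm HS}^2=v(J)=V(J)$. The norms converge, so the convergence is strong, and equality in (3.3) passes to the limit. Uniqueness follows from strict convexity. Centering $\tau$ leaves $S$ unchanged, so the minimizer has mean zero.

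To pass to the limit in (3.4), put $a=\|J\|+1$. The operator $R_t$ formed from $J_l$ lies between $J^2/(1+t^2a^2)$ and $a^2/(1+t^2a^2)$. Hence $(\Phi^*R_t\Phi)^{-1}\Phi^*R_t$ is bounded uniformly in $l$ and $t$, and it converges for each $t$. At a spectral value $\lambda$ of $N$, the remaining factor is the density $2\lambda/\{\pi(t^2+\lambda^2)\}$, which is continuous in $\lambda$ in $L^1(dt)$. Dominated convergence with respect to the spectral measure finishes the proof. ∎

**Proof of Lemma 2.** The identity in (5.1) follows from
$$\int_0^\infty\frac{\lambda^2\lambda'^2\,dt}{(t^2+\lambda^2)(t^2+\lambda'^2)}=\frac{\pi\lambda\lambda'}{2(\lambda+\lambda')}.$$
The inequality $s-1-\log s\ge(1-s)^2/2$ on $(0,1]$ gives $V\ge H/4$.

Next suppose that $H<\infty$, and put $X=t^2R_t$. Then
$$tM'=2\Phi^*(X-X^2)\Phi\preceq2M(I-M).$$
The integrand of (3.1) is $O(\log(1/t))$ at zero, and it is decreasing and integrable at infinity. Integration by parts therefore gives
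$$V=\frac2\pi\int_0^\infty\mathrm{tr}\{(M^{-1}-I)\,tM'\}\,dt\le H.$$
Comparison of the two means gives $H\le W$. If $H=W<\infty$, then $\kappa$ is carried by the diagonal. In that case $\mathsf E(B)\Pi\mathsf E(B^c)=0$ for all $B$, and $\mathcal T$ is invariant.

Finally, (3.3) implies $TJ^{1/2}\Phi=\Phi$. This equation has the unique minimum-norm solution $T_0=\Phi(\Phi^*J\Phi)^{-1}\Phi^*J^{1/2}$, with squared norm $U$. Thus $U\le V$. If equality holds, $S_0=T_0J^{1/2}$ satisfies (3.3). Its range is $\mathcal T$, so $S_0=\Pi$. This gives $\Phi^*J\Pi^\perp=0$, which is invariance. Conversely, invariance gives $U=W$ directly. ∎

**Proof of Theorem 2.** Let $\mathcal F\supset\mathcal T$ be a finite-dimensional subspace of $\mathcal H$ consisting of bounded functions, and let $J_{\mathcal F}$ be the compression of $J$ to it. Fix $\Omega\succ0$ on $\mathcal F$. Multiply the square root of the centered normal density with covariance $\Omega$ by a smooth cutoff, and normalize. This gives a prior on a ball $\|h\|\le a$ whose second moment and Fisher information $I_*$ are as close as we wish to $\Omega$ and $\Omega^{-1}$.

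Put $q_h=p_\theta+h/\sqrt n$, which lies in $\mathcal Q$ for large $n$. The sample information about $h$ tends to $J_{\mathcal F}$ uniformly on the ball. The van Trees inequality (Gill & Levit, 1995) gives, for every estimate $\tilde h$,
$$E(\tilde h-h)(\tilde h-h)^*\succeq(I_*+J_{\mathcal F}+o(1))^{-1},\tag{A.2}$$
where $E$ includes the prior.

Write $\mathrm{KL}(q,f)=\int q\log(q/f)\,d\mu$. Taylor expansion gives, uniformly on the ball,
$$2n\min_{\theta'\in\Theta}\mathrm{KL}(q_h,p_{\theta'})\le\|\Pi^\perp h\|^2+o(1).\tag{A.3}$$
Given $\hat p$, define $\hat h\in\mathcal F$ by $\langle\hat h,e\rangle=\sqrt n\int(\hat p-p_\theta)e/p_\theta\,d\mu$ for $e\in\mathcal F$. The elementary bound $s\log s-s+1\ge3(s-1)^2/(2s+4)$ and the Cauchy-Schwarz inequality give
$$\langle\hat h-h,e\rangle^2\le2n\,\mathrm{KL}(q_h,\hat p)\int\frac{e^2}{p_\theta^2}\,\frac{q_h+2\hat p}3\,d\mu.$$
On the event $2n\mathrm{KL}(q_h,\hat p)\le5a^2$, Pinsker's inequality shows that the last integral is $(1+o(1))\|e\|^2$, uniformly. On this event,
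$$2n\,\mathrm{KL}(q_h,\hat p)\ge\|\hat h-h\|^2-o(1).\tag{A.4}$$
If $\hat h$ is replaced by its projection onto the ball, (A.4) holds both on and off the event. Combine this with (A.2) and (A.3), remove the cutoff, and maximize over $\Omega$. By (A.1), we obtain the lower bound $V(J_{\mathcal F})$.

Suppose now that $\hat p=p_{\hat\theta}$. On the same event, (A1) implies $\hat\theta-\theta=O(n^{-1/2})$, and hence $\Pi^\perp\hat h=o(1)$. Let $\tilde h$ be the projection of $\Pi\hat h$ onto the ball. Both on and off the event,
$$2n\,\mathrm{KL}(q_h,\hat p)\ge\|\tilde h-\Pi h\|^2+\|\Pi^\perp h\|^2-o(1).$$
Using (A.2) and (A.3) with $\Omega^{-1}\to0$ gives the lower bound $\mathrm{tr}(\Pi J_{\mathcal F}^{-1})$.

Finally, let $\mathcal F$ increase along a sequence with dense union. The compressions converge strongly to $J$, so their matrices $M(t)$ converge for each $t$. Fatou's lemma in (3.1) and (4.3) completes the proof. ∎

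**Proof of Theorem 1.** By Theorem 2 and the continuity of $V$, it suffices to prove (4.1).

Choose a compact neighborhood $\Theta_1\subset O$ of $\Theta$ on which $0<c_0\le p_\theta\le b$. Fix a small $\varepsilon\in(0,1/4]$ and put $\delta=\varepsilon^2$. Constants $C$ do not depend on $\varepsilon$, $n$, $q$ or $\theta\in\Theta_1$.

Let $d(u)=\sum_j2^{-j}|\int f_ju\,d\mu|$, where the $f_j$ are dense in the unit ball of $L^1(\mu)$. This metrizes the weak-star topology on $\{|u|\le b\}$ and makes $\mathcal Q$ compact. On this set, as $d(u)\to0$, the integrals $\int fu\,d\mu$ tend to zero uniformly over $f$ in any compact subset of $L^1(\mu)$. Steps 1–5 treat a $d$-neighborhood of the model, and Step 6 treats the rest of $\mathcal Q$.

*Step 1: Continuity and a preliminary estimate.* The minimizer $\tau_\theta$ of Lemma 1 is continuous in $\theta$ as an element of $L^2(P_\nu;\mathcal H)$. To see this, let $\theta_j\to\theta$. The norms at $\theta_j$ and $\theta$ agree up to factors $1+o(1)$, and the tangent spaces converge. By (A3), every weak limit point of $\tau_{\theta_j}$ is therefore feasible at $\theta$ with cost at most $V(\theta)$, so it equals $\tau_\theta$. Convergence of the norms gives strong convergence. We use a jointly measurable version of $\tau_\theta(z)$.

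There is a bounded vector statistic $g(z)$ such that $\theta\mapsto E_\theta g$ is one-to-one with injective derivative on $\Theta_1$. Indeed, by (A2) and compactness, finitely many coordinates detect all unit tangent vectors. These separate nearby parameter values, and finitely many more separate the remaining pairs. Put $Bu=E_ug$, and scale $g$ so that $\|B\|\le1$ at every $\theta\in\Theta_1$. Then $\|\phi\|\le C|B\phi|$ for $\phi\in\mathcal T$.

Let $\bar g$ be the mean of $g$ over the first $\lceil\varepsilon n\rceil$ observations. Put $\zeta=\bar g-E_qg$, so that $E|\zeta|^2\le C/(\varepsilon n)$. Let $\tilde\theta$ minimize $|\bar g-E_\theta g|$ over $\Theta_1$. In Steps 2–4 we condition on these observations, take $\theta=\tilde\theta$, assume that it is interior to $\Theta_1$, and write $u=q-p_\theta$. The first-order condition says that $Bu+\zeta$ is orthogonal to $B\mathcal T$.

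*Step 2: Making (3.3) strict.* Equality in (3.3) leaves no room for nonlinear error terms, so we perturb $S$. Put
$$G=S+B^*B,\qquad S_1=S+\varepsilon G(I-S),$$
$$\tau_1=(1+\varepsilon-\varepsilon G)\tau_\theta+\varepsilon B^*(g-E_\theta g).$$
Then $E_q\tau_1=S_1u$. Since $\|S\|\le2$, we have $E_\theta\|\tau_1\|^2\le V(\theta)+C\varepsilon$. The statistic $\tau_1$ is continuous in $\theta$. By (A2), $S_1$ is a Hilbert-Schmidt operator that is norm-continuous in $\theta$.

Let $v=u-Su$ and $\sigma^2=\|\Pi v\|^2+\|Sv\|^2+|Bv|^2$. Equality in (3.3), applied to $u$, $v$ and $Su$ in turn, gives
$$\|v\|=\|\Pi^\perp u\|,\qquad2\langle v,Sv\rangle=\|\Pi v\|^2+\|Sv\|^2,\qquad\|\Pi^\perp Su\|=\|Sv\|.$$
Thus $2\langle v,Gv\rangle\ge\sigma^2$ and $\|Gv\|^2\le2\sigma^2$. Since $u-S_1u=v-\varepsilon Gv$,
$$\|u-S_1u\|^2-\|\Pi^\perp u\|^2\le-\varepsilon\sigma^2/2.\tag{A.5}$$

Project the identity $B\Pi Su=Bu-Bv-B\Pi^\perp Su$ onto $B\mathcal T$. This gives $|B\Pi Su|\le|\zeta|+|Bv|+\|Sv\|$, and so $\|Su\|\le C(\sigma+|\zeta|)$. Using $\Pi u=\Pi v+\Pi Su$ and $S_1u=Su+\varepsilon Gv$, we obtain
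$$\|\Pi u\|^2+\|S_1u\|^2\le C(\sigma^2+|\zeta|^2).\tag{A.6}$$

*Step 3: Turning a vector into a density.* Choose $\eta\in(0,c_0/6]$ such that $\log(1+f)\ge f-(1+\delta)f^2/2$ for $|f|\le3\eta/c_0$. Let $\mathcal F\subset\mathcal H$ be a finite-dimensional space of bounded functions, to be chosen in Step 4. Let $Q$ be the orthogonal projection onto $\mathcal F^\perp$.

For $w\in\mathcal H$, put $e=Qw$, $a=w-e$ and
$$e^\flat=e1_{\{|e|\le\eta\}}-\int e1_{\{|e|\le\eta\}}\,\nu(dy|x).$$
Then
$$|e^\flat|\le2\eta,\qquad\int(e^\flat)^2d\mu\le\int e^2d\mu,\qquad\int|e-e^\flat|\,d\mu\le\frac2\eta\int e^2d\mu.$$
Choose $\eta'>0$ such that $\|a\|\le\eta'$ implies $\|a\|_\infty\le\eta$, for all $a\in\mathcal F$ and $\theta\in\Theta_1$. Define $p[w]=p_\theta+a+e^\flat$ if $\|w\|\le\eta'$, and $p[w]=p_\theta$ otherwise. This is a conditional density bounded below by $c_0/2$.

If $d(u)$ is small enough, then $\int qa^2/p_\theta^2\,d\mu\le(1+\delta)\|a\|^2$ for all $a\in\mathcal F$. Apply the logarithmic inequality to $f=(a+e^\flat)/p_\theta$. Use $\int qf\,d\mu=\langle u,a+e^\flat\rangle$, the bounds $q\le b$ and $|u|\le b$, and
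$$(a+e^\flat)^2\le(1+\delta)a^2+(1+\delta^{-1})(e^\flat)^2.$$
The result is
$$\mathrm{loss}_q(p_\theta)-\mathrm{loss}_q(p[w])\ge\langle u,w\rangle-\tfrac12(1+\delta)^3\|w\|^2-K\|Qw\|^2-C\|w\|1_{\{\|w\|>\eta'\}}.\tag{A.7}$$
The last term covers the case $p[w]=p_\theta$, since $\|u\|\le C$. The constant $K$ depends on $\delta,\eta,b,c_0$ but **not on $\mathcal F$**.

*Step 4: The local rule.* As $\theta$ ranges over $\Theta_1$, the statistics $\tau_1$ form a compact subset of $L^2(P_\nu;\mathcal H)$. Bounded functions are dense in $\mathcal H$, and $P_q\le bP_\nu$. Also $\|QS_1\|^2\le CE_\theta\|Q\tau_1\|^2$ by (A2). We can therefore choose one $\mathcal F$ such that, for all $\theta\in\Theta_1$ and $q\in\mathcal Q$,
$$4K\|QS_1\|\le\delta,\qquad4KE_q\|Q\tau_1\|^2\le\delta.$$
Let $\hat u$ be the mean of $\tau_1$ over the remaining $n'$ observations. Define
$$w=\hat u+4KS_1^*Q\hat u,\qquad\hat p=p[w].$$
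Then $\|w-\hat u\|\le\delta\|Q\hat u\|$, so $\|w\|\le(1+\delta)\|\hat u\|$ and $\|Qw\|\le2\|Q\hat u\|$. Consequently
$$E\langle u,w\rangle=\langle u,S_1u\rangle+4K\|QS_1u\|^2,\qquad KE\|Qw\|^2\le4K\|QS_1u\|^2+\delta/n'.$$
The two terms $4K\|QS_1u\|^2$ cancel in (A.7).

If $d(u)$ is small enough, compactness also gives
$$E_q\|\tau_1\|^2\le V(\theta)+C\varepsilon,\qquad\|S_1u\|\le\eta'/4.$$
Put $\xi=\hat u-S_1u$. The last term of (A.7) is then at most $(C/\eta')\|\xi\|^21_{\{\|\xi\|>\eta'/4\}}$ in absolute value. The variables $n'\|\xi\|^2$ are uniformly integrable over $n'$, $\theta$ and $q$. Indeed, by compactness $\tau_1$ splits into a bounded part, whose centered mean has fourth moment $O(n'^{-2})$, and a part with arbitrarily small second moment. That term therefore has expectation $o(1/n)$, uniformly. Hence
$$2E\{\mathrm{loss}_q(\hat p)-\mathrm{loss}_q(p_\theta)\}\le-2\langle u,S_1u\rangle+(1+C\delta)\|S_1u\|^2+\frac{V(\theta)+C\varepsilon+o(1)}n.\tag{A.8}$$

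We next bound what the model can gain over $p_\theta$. For $\theta'\in\Theta$,
$$\mathrm{loss}_q(p_\theta)-\mathrm{loss}_q(p_{\theta'})=\int u\log(p_{\theta'}/p_\theta)\,d\mu-\mathrm{KL}(p_\theta,p_{\theta'}).\tag{A.9}$$
Let $\phi\in\mathcal T$ be the derivative of $p_\theta$ in the direction $\theta'-\theta$. Choose a small $s>0$ such that the divergence is at least $(1-\delta)\|\phi\|^2/2$ when $|\theta'-\theta|\le s$. In this range, Taylor's formula bounds the integral by $\langle u,\phi\rangle+\delta\|\phi\|^2/2$ for small $d(u)$, because the second derivatives of $\log p_\theta$ form a compact set in $L^1(\mu)$. Outside this range the divergence is bounded away from zero, so (A.9) is negative for small $d(u)$. Maximizing over $\phi$ gives
$$2\{\mathrm{loss}_q(p_\theta)-\mathrm{loss}_q(p_{\theta_q})\}\le\|\Pi u\|^2/(1-2\delta).\tag{A.10}$$

Add (A.8) and (A.10), and note that
$$\|\Pi u\|^2-2\langle u,S_1u\rangle+\|S_1u\|^2=\|u-S_1u\|^2-\|\Pi^\perp u\|^2.$$
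By (A.5) and (A.6), twice the conditional regret is at most
$$(C\delta-\varepsilon/2)\sigma^2+C\delta|\zeta|^2+\{V(\tilde\theta)+C\varepsilon+o(1)\}/n.\tag{A.11}$$
The first term is nonpositive for small $\varepsilon$.

*Step 5: Removing the conditioning.* Let $\mathcal N$ consist of those $q\in\mathcal Q$ with $d(q-p_{\theta_0})<\rho$ for some $\theta_0\in\Theta$. Take $\rho$ small. For $q\in\mathcal N$, Hoeffding's inequality and the injectivity of $E_\theta g$ place $\tilde\theta$ as close to $\theta_0$ as required, except with exponentially small probability. Then $\tilde\theta$ is interior to $\Theta_1$ and $d(u)$ is small, as Steps 2–4 assumed. Equation (A.9) at $\theta_0$ shows that $\theta_q$ is also close to $\theta_0$. Thus $V(\tilde\theta)\le V(\theta_q)+\varepsilon$.

The loss is bounded on the exceptional event, and $\delta E|\zeta|^2\le C\varepsilon/n$. Averaging (A.11) gives
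$$2nR_n(\hat p,q)\le V(\theta_q)+C\varepsilon+o(1)\quad\text{uniformly on }\mathcal N.\tag{A.12}$$

*Step 6: Densities away from the model.* If $q\notin\mathcal N$, then for small $s>0$ the density $f=(1-s)q+s$ has smaller loss than every element of the model. This strict inequality persists on a $d$-neighborhood of $q$. By compactness, there are a finite set $\mathcal C$ of such densities and a number $\gamma>0$ with
$$\min_{f\in\mathcal C}\mathrm{loss}_q(f)\le\mathrm{loss}_q(p_{\theta_q})-4\gamma\qquad\text{on }\mathcal Q\setminus\mathcal N.$$

These losses can be estimated to any fixed accuracy. Consider the functions $r(x)^{-1}\int g(z)k(dz|x,y)+a(x)$, with $g$ and $a$ bounded. A bounded $u$ that annihilates all of them lies in $\mathcal H$ and has $P_u=0$, so $u=0$ by (A2). By the Hahn-Banach theorem, they are dense in $L^1(\mu)$. Hence, for any $f$ with bounded logarithm, $\mathrm{loss}_q(f)$ is approximated uniformly on $\mathcal Q$ by the expectation of a bounded statistic.

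Apply this to $\mathcal C$ and to a finite net of the model, using $\lceil\sqrt n\rceil$ observations set aside. With probability $1-O(e^{-c\sqrt n})$ for some $c>0$, we estimate $\mathrm{loss}_q(p_{\theta_q})$ and all the losses in $\mathcal C$ to within $\gamma$.

If the element of $\mathcal C$ with the smallest estimated loss beats the estimate for the model by at least $2\gamma$, output that element. Otherwise, apply the rule of Steps 1–5 to the other observations. When the estimates are accurate, the first branch has nonpositive excess loss, and it is always taken for $q\notin\mathcal N$. The choice of branch is independent of the data used in the second branch, and all outputs have bounded loss. Thus (A.12) holds for the combined rule uniformly on $\mathcal Q$. Letting $\varepsilon$ decrease slowly with $n$ proves (4.1). ∎

**Proof of Corollary 1.** For $\eta\in(0,1]$, keep each observation with probability $\min(1,r(x)/\eta)$, and otherwise replace it by a blank. This scheme satisfies (A2), with $N=\max(r,\eta)$. Let $V_\eta$ be its constant.

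Since $I(x)$ is bounded, $\mathrm{tr}(I-M(t))$ is at most a constant times $E\{\bar r^2/(t^2+\bar r^2)\}$, where $\bar r=\max(r(x),1)$. By the integral identity in the proof of Lemma 2, this bound is square-integrable under (6.2). Dominated convergence shows that $V_\eta$ and $V$ are finite and continuous, and that $V_\eta\downarrow V$ as $\eta\downarrow0$. The convergence is uniform on $\Theta$ by Dini's theorem, so Theorem 1 gives the upper bound. The randomization can be averaged out because the loss is convex.

For the lower bounds, the proof of Theorem 2 used boundedness of $J$ only in its last paragraph. Take instead $\mathcal F$ spanned by the functions $1_{\{r\in B\}}\phi$, with $\phi\in\mathcal T$ and $B$ in a finite partition of $(0,\infty)$ into intervals. Then $J_{\mathcal F}^{-1}$ is block diagonal, and the block for $B$ has its spectrum in the closure of $B$. As the partitions become fine in $[0,\infty]$, their matrices $M(t)$ converge to (6.1). Fatou's lemma gives both lower bounds.

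Finally, if $\mathrm{tr}\,I(x)$ is bounded away from zero, then $\mathrm{tr}(I-M(t))\asymp E\{r^2/(t^2+r^2)\}$. Hence $H\asymp E\min\{r(x),r(x')\}$ and $W\asymp E\,r(x)$. Since $V\ge H/4$, the necessity statements follow. ∎
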